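\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Rates for Learned Accelerated Mirror Descent\\ with Inexact Mirror Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned mirror descent represents a mirror map and its inverse by two neural networks, which invert each other only approximately. Tan, Mukherjee, Tang and Sch\"onlieb proved that if each mirror step has error at most $M$, then $N$ steps of accelerated mirror descent give an optimality gap $\mathcal O(D/N^2+M/N)$, where $D$ is the initial Bregman distance. We improve this rate under the same error bound. Our method evaluates the learned map once per block of iterations and applies an explicit correction within each block. For objectives that are smooth in $\ell_q$, $2\le q\le\infty$, and $M\le D$, its gap is
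\[
\mathcal O\Big(\frac{D}{N^2}\Big(1+\frac{NM}{D}\Big)^{1-2/q}\Big),
\]
and it evaluates the inexact map at most $D/M$ times. For $2<q<\infty$ this is smaller, by factors that can be polynomial in $N$, than both the earlier bound and the optimal rate without the learned map. We prove a matching lower bound in high dimension for all deterministic methods, even those with exact access to the forward map. The bounds agree up to a constant for each finite $q$, and up to logarithms for $q=\infty$. The upper bound extends to arbitrary norms and to stochastic gradients, where it removes a known error floor.
\end{abstract}

\section{Introduction}

Many estimation tasks in imaging and machine learning lead to high-dimensional convex problems
\begin{equation}\label{eq:problem}
f^*=\min_{x\in\R^n}f(x).
\end{equation}
The speed of a first-order method on \eqref{eq:problem} depends on how well its geometry fits the problem. Mirror descent (MD) makes the geometry a design choice, specified by a strongly convex potential $\psi$ \citep{NY83,BT03}. A good potential is one for which the Bregman distance $D$ from the initialization to a solution is small.

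\subsection{Learning the Geometry}

When many related problems are to be solved, the potential can be fitted to data. This is the idea of learned mirror descent (LMD) \citep{Tan23}. An MD step needs both $\nabla\psi$ and its inverse. A trained network has no closed-form inverse, so LMD trains a second network $Q\approx(\nabla\psi)^{-1}$. The error of $Q$ is fixed once training ends, and it cannot be driven to zero as the optimization proceeds. We ask what convergence rate is possible with such a map.

\subsection{Existing Theory for Inexact Mirror Steps}

Let $f$ be $L$-smooth and $\psi$ be $\alpha$-strongly convex in the same norm. With exact maps, accelerated MD has gap $\mathcal O(LD/(\alpha N^2))$ after $N$ steps \citep{Nes05,KBB15,AO17}. The closest work to ours is \citet[Thm.~1]{Tan24}, which treats learned accelerated MD (LAMD). If the error of each mirror step, in the sense of \eqref{eq:E1} below, is at most $M$, their analysis with the best step-sizes gives
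\begin{equation}\label{eq:old}
f(\tilde x^{(N)})-f^*=\mathcal O\Big(\frac L\alpha\Big(\frac D{N^2}+\frac MN\Big)\Big).
\end{equation}
The second term arises because an error is charged at every iteration. Subproblem errors are also charged at every iteration in the analyses of \citet{SLB11,Sto21,YT26,YL25}, and the exact accelerated rate is recovered there when the errors decay. Related questions have been studied for approximate online MD \citep{SSKM25} and for weak proximal oracles \citep{Gar26}.

One may instead discard the learned maps. In $\ell_q$ with $2\le q<\infty$, the method of \citet{NN85} has gap $\mathcal O_q(L\|x^{(0)}-x^*\|_q^2/N^{1+2/q})$; see also \citet{dGJ18}. Without further information on the solution, this order is optimal in high dimension \citep{GN15}. Since $\|x^{(0)}-x^*\|_q^2\le2D/\alpha$, the rate can be compared with \eqref{eq:old}, as in Table~\ref{tab:rates}. To our knowledge, the smaller of the first two rows was the best available guarantee.

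\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Method & Gap, in units of $LD/(\alpha N^2)$ & Calls to $Q$ & Example\\
\midrule
LAMD \citep{Tan24} & $NM/D$ & $N$ & $N^{-3/2}$\\
No learned map & $N^{1-2/q}$ & $0$ & $N^{-3/2}$\\
Theorem~\ref{thm:main} & $(NM/D)^{1-2/q}$ & at most $D/M$ & $N^{-7/4}$\\
Lower bound, Theorem~\ref{thm:lower} & $(NM/D)^{1-2/q}$ & up to $N$ & $N^{-7/4}$\\
\bottomrule
\end{tabular}
\caption{Rates in $\ell_q$, $2\le q<\infty$, for $D/N\le M\le D$, up to constants depending on $q$. The last column is the gap in units of $LD/\alpha$ when $q=4$ and $M/D=N^{-1/2}$.}\label{tab:rates}
\end{table}

Our contributions are as follows.
\begin{enumerate}
\item \textbf{A faster rate under the same error bound.} Theorem~\ref{thm:main} gives a family of bounds, valid in every norm and indexed by a block length $m$. The case $m=1$ is \eqref{eq:old}. Optimizing $m$ gives the third row of Table~\ref{tab:rates}.
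\item \textbf{Stochastic gradients without an error floor.} Theorem~\ref{thm:stoch} gives convergence to the minimum under bounded mirror errors. The corresponding bound of \citet[Thm.~3]{Tan24} has an additive constant.
\item \textbf{A matching lower bound.} Theorem~\ref{thm:lower} shows that in $\ell_q$, for finite $q\ge2$, the dependence on $N$, $D$, $M$ and the number of calls to $Q$ is optimal among deterministic methods.
\end{enumerate}

\subsection{Mirror Descent with Inexact Mirror Maps}

Let $\X=(\R^n,\|\cdot\|)$, with dual $(\X^*,\|\cdot\|_*)$. Throughout, $f$ is convex, $\nabla f:\X\to\X^*$ is $L$-Lipschitz, and $x^*$ is a minimizer. The mirror potential $\psi:\X\to\R$ is $\mathcal C^1$ and $\alpha$-strongly convex:
\[
B_\psi(x,z):=\psi(x)-\psi(z)-\ip{\nabla\psi(z)}{x-z}\ge\tfrac\alpha2\|x-z\|^2 .
\]
Its conjugate $\psi^*$ has the $\alpha^{-1}$-Lipschitz gradient $\nabla\psi^*=(\nabla\psi)^{-1}$. We fix $D>0$ with $B_\psi(x^*,x^{(0)})\le D$.

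We write $J(y)$ for a subgradient of $\frac12\|\cdot\|_*^2$ at $y$, so that $\ip y{J(y)}=\|y\|_*^2=\|J(y)\|^2$. This duality map is explicit in $\ell_q$. The point $x-\eta J(\nabla f(x))$ is the gradient step of \citet[Alg.~1]{Tan24} with their choice $R(x,x')=\frac12\|x-x'\|^2$.

The \emph{backward map} is any map $Q:\X^*\to\X$, and $U(y)=\nabla\psi(Q(y))-y$ is its \emph{forward-backward inconsistency}. We use either of two error conditions at a point $y$:
\begin{align}
\ip{U(y)}{Q(y)-x^*}&\le M,\tag{E1}\label{eq:E1}\\
\tfrac\alpha2\|Q(y)-\nabla\psi^*(y)\|^2&\le M.\tag{E2}\label{eq:E2}
\end{align}
Condition \eqref{eq:E1} is the hypothesis of \citet[Thm.~1]{Tan24}. They obtain it from a bound on $U$ together with boundedness of the iterates.

\begin{remark}\label{rem:errors}
Condition \eqref{eq:E2} needs no bound on the iterates. It follows from $\|U(y)\|_*^2\le2\alpha M$, since $Q(y)=\nabla\psi^*(y+U(y))$. It also holds if $Q=\nabla\varphi$ for a convex $\varphi$ with $|\varphi-\psi^*|\le M/2$ everywhere. Indeed, for $z=\nabla\varphi(y)$,
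\[
B_\psi(z,\nabla\psi^*(y))=\psi(z)+\psi^*(y)-\ip yz\le\varphi^*(z)+\varphi(y)-\ip yz+M=M .
\]
\end{remark}

Section~\ref{sec:amd} presents the method and its rate, Section~\ref{sec:stoch} its stochastic version, and Section~\ref{sec:lower} the lower bound. The longer proofs are in the appendices.

\section{Block Learned Accelerated MD}\label{sec:amd}

If $Q$ is evaluated only once every $m$ iterations, its error is paid $N/m$ times. The price is that the mirror point is out of date within a block. This costs $\|V\|_*^2/\alpha$, where $V$ is the sum of the dual steps in the block. We recover this cost by adding to the mirror point a correction that depends only on the norm.

\begin{definition}\label{def:corr}
An \emph{$(m,\kappa)$-corrector} is a pair $h:\X^*\to\R$, $W:\X^*\to\X$ such that $h(0)=0$ and, for all $V,v\in\X^*$,
\[
h(V)\ge\|V\|_*^2,\qquad h(V+v)\le\Big(1+\frac1m\Big)h(V)+2\ip v{W(V)}+\kappa\|v\|_*^2 .
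\]
\end{definition}

This is a multiplicative form of the inexact smoothness of \citet{DGN14}, which \citet{Pel26} have applied to conjugates of $\ell_q$ regularizers. The slack $1+1/m$ costs only a constant factor over one block.

\begin{algorithm}[h]
\caption{Block LAMD}\label{alg:main}
\begin{algorithmic}[1]
\Require $x^{(0)}$, block length $m$, an $(m,\kappa)$-corrector $(h,W)$, step-sizes $\eta,\tau>0$
\State $\tilde x^{(0)}=z=x^{(0)}$, \ $y=\nabla\psi(x^{(0)})$, \ $V=0$, \ $i=0$
\For{$k=1,\dots,N$}
\If{$i=m$}
\State $y\gets\nabla\psi(z)+V$ (primal update), \ or \ $y\gets y+V$ (dual update)
\State $z\gets Q(y)$, \ $V\gets0$, \ $i\gets0$
\EndIf
\State $i\gets i+1$, \quad $u^{(k)}=z+\frac2\alpha(1+\frac1m)^{m-i}\,W(V)$
\State $x^{(k)}=\frac2{k+1}u^{(k)}+\frac{k-1}{k+1}\tilde x^{(k-1)}$, \quad $g_k=\nabla f(x^{(k)})$
\State $\tilde x^{(k)}=x^{(k)}-\eta J(g_k)$
\State $v_k=-\tau k\,g_k$, \quad $V\gets V+v_k$
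\EndFor
\State \Return $\tilde x^{(N)}$
\end{algorithmic}
\end{algorithm}

The two options in Step~4 are the two ways of storing the mirror iterate in \citet[Sec.~5.1]{Tan24}. Steps~8 and~9 are the usual coupling of a mirror sequence with gradient steps \citep{Nes05,AO17}. Skipping calls to one of two oracles is also the idea of gradient sliding \citep{Lan16}, where the purpose is to save computation. Here it limits the accumulation of errors.

\begin{assumption}\label{ass:err}
Either the primal update is used and \eqref{eq:E1} holds wherever $Q$ is evaluated, or the dual update is used and \eqref{eq:E2} holds wherever $Q$ is evaluated.
\end{assumption}

The first lemma shows that the corrected points $u^{(k)}$ incur one error per block.

\begin{lemma}\label{lem:regret}
Under Assumption~\ref{ass:err}, for arbitrary vectors $v_1,\dots,v_N$ in Step~10,
\[
\sum_{k=1}^N\ip{v_k}{x^*-u^{(k)}}\le D_m+\frac{3\kappa}\alpha\sum_{k=1}^N\|v_k\|_*^2,
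\qquad D_m:=D+M\Big\lfloor\frac{N-1}m\Big\rfloor .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:regret}.\end{proof}

To use the lemma we need to know how $\kappa$ grows with $m$.

\begin{proposition}\label{prop:corr}
For every $m\ge1$, the pair $(\|\cdot\|_*^2,J)$ is an $(m,\kappa)$-corrector with $\kappa=2(2m+1)$ in any norm, and with $\kappa=2(2m+1)^{1-2/q}$ in $\ell_q$, $2\le q\le\infty$.

There are also correctors with $\kappa$ independent of $m$: one can take $\kappa=1/(q-1)$ in $\ell_q$ for $1<q\le2$, $\kappa=e(1+2\log n)$ in $\ell_1$, and $\kappa=n$ in any norm.
\end{proposition}
\begin{proof}See Appendix~\ref{app:corr}.\end{proof}

For a budget of $K\in\{1,\dots,N\}$ evaluations of $Q$, define
\begin{equation}\label{eq:mstar}
m_*=\min\Big\{N,\ \max\Big\{\frac NK,\ \frac{NM}D\Big\}\Big\}\in[1,N].
\end{equation}
Taking $K=N$ allows one evaluation per iteration, as in LAMD.

\begin{theorem}\label{thm:main}
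Under Assumption~\ref{ass:err}, Algorithm~\ref{alg:main} with $\eta=1/L$ and $\tau=\alpha/(12\kappa L)$ satisfies, for every $N\ge1$,
\begin{equation}\label{eq:general}
f(\tilde x^{(N)})-f^*\le\frac{24\,\kappa L}{\alpha N(N+1)}\Big(D+M\Big\lfloor\frac{N-1}m\Big\rfloor\Big).
\end{equation}
With $m=\lceil m_*\rceil$ it evaluates $Q$ at most $\min\{K,D/M\}$ times, and the gap is at most $48\kappa LD/(\alpha N^2)$. In $\ell_q$, $2\le q\le\infty$, this choice and the corrector $(\|\cdot\|_*^2,J)$ give
\begin{equation}\label{eq:lq}
f(\tilde x^{(N)})-f^*\le480\,\frac{LD}{\alpha N^2}\,m_*^{1-2/q}.
\end{equation}
\end{theorem}

\begin{proof}
Put $t_k=\tau k$ and $A_k=\tau k(k+1)/2$. Then $A_k=A_{k-1}+t_k$, $t_k^2\le2\tau A_k$, and $A_kx^{(k)}=A_{k-1}\tilde x^{(k-1)}+t_ku^{(k)}$. Convexity of $f$ at $x^{(k)}$ gives
\begin{equation}\label{eq:coupling}
A_k\big(f(x^{(k)})-f^*\big)-A_{k-1}\big(f(\tilde x^{(k-1)})-f^*\big)\le t_k\ip{\nabla f(x^{(k)})}{u^{(k)}-x^*}.
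\end{equation}
The right side equals $\ip{v_k}{x^*-u^{(k)}}$. Smoothness gives $f(\tilde x^{(k)})\le f(x^{(k)})-\|g_k\|_*^2/(2L)$. Summing over $k$ and applying Lemma~\ref{lem:regret},
\[
A_N\big(f(\tilde x^{(N)})-f^*\big)\le D_m+\sum_{k=1}^N\Big(\frac{6\kappa\tau}\alpha-\frac1{2L}\Big)A_k\|g_k\|_*^2=D_m .
\]
This is \eqref{eq:general}. The number of evaluations of $Q$ is $\lfloor(N-1)/m\rfloor$. For $m=\lceil m_*\rceil$ it is zero if $m_*=N$, and otherwise at most $N/m_*=\min\{K,D/M\}$. Hence $D_m\le2D$. Finally $2m+1\le5m_*$, so Proposition~\ref{prop:corr} gives $\kappa\le10\,m_*^{1-2/q}$ in $\ell_q$.
\end{proof}

\begin{remark}
The quantities $D$ and $M$ enter the tuning only through $M/D$. If this ratio is unknown, $m=\lceil N/K\rceil$ gives the gap $240L(D+KM)(N/K)^{1-2/q}/(\alpha N^2)$, which is $\mathcal O(N^{-1-2/q})$ for every fixed $K$. If $N$ is unknown, running the method with horizons $1,2,4,\dots$ changes the bound on the gap by a constant factor.
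\end{remark}

\begin{remark}
A change of algorithm is needed to improve \eqref{eq:old}, even on the real line. Run \citet[Alg.~1]{Tan24} from $x^{(0)}=1$ with $\psi(x)=x^2/2$, $R(x,x')=(x-x')^2/2$, parameters $r\ge3$, $\gamma\ge1$, and a constant step $t\le1/(\gamma L)$. Let $0<M\le1/(2\gamma r)$ and $N\ge1/(\gamma tL)$. Set $Q(y)=1$ on $[1-M,1]$ and $Q(y)=y$ elsewhere, so that \eqref{eq:E1} holds with $x^*=0$. Let $f$ be the Huber function with curvature $L$ and maximal slope $G=rM/(Nt)\le L/2$.

By induction, step $k<N$ evaluates $Q$ at $1-kM/N$, the mirror iterate stays at $1$, and $\tilde x^{(k+1)}\ge1-(k+1)\gamma tG\ge1/2$. The final gap is therefore at least $G/4\ge rLM/(4N)$.
\end{remark}

For a fixed error $M>0$, Theorem~\ref{thm:main} replaces the order $1/N$ of \eqref{eq:old} by $1/N^2$ whenever $\kappa$ is independent of $m$. In those geometries a hand-crafted potential attains the same order, so the conclusion is that the inexact map can be kept without loss.

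For $2<q<\infty$ the learned map gives a real gain. If $D/N\le M\le D$ and $K=N$, then \eqref{eq:lq} improves on \eqref{eq:old} by the factor $(NM/D)^{2/q}$, and on the map-free rate by the factor $(D/M)^{1-2/q}$.

\section{Block Learned Accelerated Stochastic MD}\label{sec:stoch}

Lemma~\ref{lem:regret} holds for arbitrary dual steps, so it also applies to sampled gradients. We use the standard noise model of \citet{Lan12}, and take all maps to be measurable.

\begin{assumption}\label{ass:noise}
Step~8 uses $g_k=\nabla f(x^{(k)})+\Delta_k$, where $\E[\Delta_k\mid\Delta_1,\dots,\Delta_{k-1}]=0$ and $\E\|\Delta_k\|_*^2\le\sigma^2$.
\end{assumption}

\begin{theorem}\label{thm:stoch}
Let Assumption~\ref{ass:noise} hold, and let Assumption~\ref{ass:err} hold almost surely. With
\[
\eta=\min\Big\{\frac1L,\sqrt{\frac{48\kappa D_m}{\alpha\sigma^2N^3}}\Big\},\qquad\tau=\frac{\alpha\eta}{24\kappa},
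\]
Algorithm~\ref{alg:main} satisfies
\[
\E f(\tilde x^{(N)})-f^*\le\frac{48\kappa LD_m}{\alpha N^2}+14\,\sigma\sqrt{\frac{\kappa D_m}{\alpha N}} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:stoch}.\end{proof}

With $m=\lceil m_*\rceil$ we again have $D_m\le2D$. The expected gap is then $\mathcal O(N^{-2}+\sigma N^{-1/2})$ when $\kappa$ is independent of $m$. In $\ell_q$, $2\le q<\infty$, it is $\mathcal O(N^{-1-2/q}+\sigma N^{-1/q})$ with dimension-free constants. By comparison, \citet[Thm.~3]{Tan24} assume a bounded error in the backward map, which is \eqref{eq:E2}, together with a bounded Bregman diameter, and their bound tends to a positive constant.

\section{Lower Bounds for Inexact Mirror Maps}\label{sec:lower}

We now show that no other use of the two maps improves on \eqref{eq:lq}. An \emph{$(N,K)$-method} is a deterministic procedure that knows the norm, $x^{(0)}=0$, and $L,\alpha,D,M$. It makes at most $N$ queries to $(f,\nabla f)$, at most $N$ queries to $(\psi,\nabla\psi)$, and at most $K$ queries to $Q$. The queries may be adaptive, at arbitrary points, and in any order. The method then outputs an arbitrary point $\hat x$. Algorithm~\ref{alg:main} with $m=\lceil m_*\rceil$ is such a method.

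\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\X=\ell_q^n$ with $2\le q\le\infty$ and $n\ge64N^2$. Let $1\le K\le N$, $L,\alpha,D>0$ and $M\ge0$. Fix any one of the following requirements on the backward map:
\begin{enumerate}
\item[(A)] $|\ip{U(y)}{Q(y)-x^*}|\le M$ for all $y$;
\item[(B)] $\|U(y)\|_*^2\le2\alpha M$ for all $y$;
\item[(C)] $Q=\nabla\varphi$ for a convex $\mathcal C^1$ function $\varphi$ with $|\varphi-\psi^*|\le M/2$ everywhere.
\end{enumerate}
For every $(N,K)$-method there exist a convex $L$-smooth $f$ with minimizer $x^*$, an $\alpha$-strongly convex $\mathcal C^1$ potential $\psi$ with $B_\psi(x^*,0)\le D$, and a map $Q$ meeting the requirement, such that
\[
f(\hat x)-f^*\ge\frac c{\lambda^4}\,\frac{LD}{\alpha N^2}\,m_*^{1-2/q},\qquad\lambda=\min\{q,\log(2+m_*)\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

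Requirement (A) implies \eqref{eq:E1}, and each of (B) and (C) implies \eqref{eq:E2} by Remark~\ref{rem:errors}. Thus, for each finite $q\ge2$ and $n\ge64N^2$, the minimax gap under any of these error conditions is
\[
\Theta_q\Big(\frac{LD}{\alpha N^2}\,m_*^{1-2/q}\Big).
\]
For $2<q<\infty$ and $D/N\le M\le D$, it follows that order $D/M$ evaluations of $Q$ are necessary and sufficient for the rate in Table~\ref{tab:rates}. The case $q=\infty$ shows that, for $M\le D$, the bound \eqref{eq:old} is optimal up to logarithms among bounds that hold uniformly over all norms.

The proof follows the resisting-oracle method \citep{NY83} in its zero-chain form \citep{CDHS20}. The objective is a smoothed maximum of shifted coordinates, as in \citet{GN15}. The new ingredient is the potential. It ties the coordinates together in blocks, which makes the minimizer close in Bregman distance, and an exact backward step would reveal a whole block. However, an exact forward evaluation advances only one position along the chain, and an admissible error limits a backward evaluation to the same progress.

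\section{Conclusions}

We have determined the optimal high-dimensional rate of deterministic smooth convex minimization with a fixed inexact mirror map in $\ell_q$, for every finite $q\ge2$. The rate is attained by evaluating the learned map about $D/M$ times and correcting it explicitly in between. The same method removes the error floor with stochastic gradients.

The results are theoretical and concern unconstrained problems. We have not tested the method with trained networks. It remains open whether the lower bound holds for randomized methods, whether the logarithms at $q=\infty$ are needed, and whether the optimal dependence on $M/D$ can be attained without knowing this ratio.

\appendix
\section{Proofs in Section~\ref{sec:amd}}

\subsection{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

Number the blocks $b=0,\dots,\bar b$, where $\bar b=\lfloor(N-1)/m\rfloor$. The last block may be incomplete. Let $z_b,y_b$ be the values of $z,y$ during block $b$, and let $V_b$ be the sum of the $v_k$ in that block.

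\emph{Between blocks.} For any $z,z'\in\X$ and $V\in\X^*$, put $U=\nabla\psi(z')-\nabla\psi(z)-V$. The three-point identity and strong convexity give
\begin{align}
\ip V{x^*-z}&=B_\psi(x^*,z)-B_\psi(x^*,z')+\big[\ip V{z'-z}-B_\psi(z',z)\big]+\ip U{z'-x^*}\notag\\
&\le B_\psi(x^*,z)-B_\psi(x^*,z')+\frac{\|V\|_*^2}{2\alpha}+\ip U{z'-x^*}.\label{eq:three}
\end{align}
For the primal update, apply \eqref{eq:three} to $(z,z',V)=(z_b,z_{b+1},V_b)$. For $b<\bar b$ the last term is at most $M$, by \eqref{eq:E1}. For $b=\bar b$ define $z_{\bar b+1}=\nabla\psi^*(\nabla\psi(z_{\bar b})+V_{\bar b})$, so that the last term vanishes.

For the dual update, put $y_{\bar b+1}=y_{\bar b}+V_{\bar b}$ and $\hat z_b=\nabla\psi^*(y_b)$. Apply \eqref{eq:three} to $(\hat z_b,\hat z_{b+1},V_b)$, for which $U=0$. We have $\hat z_0=z_0$, and for $1\le b\le\bar b$ condition \eqref{eq:E2} gives
\[
\ip{V_b}{\hat z_b-z_b}\le\frac{\|V_b\|_*^2}{2\alpha}+\frac\alpha2\|\hat z_b-z_b\|^2\le\frac{\|V_b\|_*^2}{2\alpha}+M .
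\]
In both cases, summing over $b$ yields
\begin{equation}\label{eq:outer}
\sum_b\ip{V_b}{x^*-z_b}\le D+M\bar b+\frac1\alpha\sum_b\|V_b\|_*^2 .
\end{equation}

\emph{Within a block.} Let $V^i$ be the sum of the first $i$ steps of block $b$, and let $c_i=(1+1/m)^{m-i}\in[1,3]$ for $0\le i\le m$. If $k$ is the $i$-th iteration of the block, then $2c_iW(V^{i-1})=\alpha(u^{(k)}-z_b)$. Since $c_i(1+1/m)=c_{i-1}$, Definition~\ref{def:corr} gives
\[
c_ih(V^i)\le c_{i-1}h(V^{i-1})+\alpha\ip{v_k}{u^{(k)}-z_b}+3\kappa\|v_k\|_*^2 .
\]
Sum over the block, and use $h(0)=0$ and $c_ih(V_b)\ge\|V_b\|_*^2$:
\[
\sum_{k\in\text{block }b}\ip{v_k}{z_b-u^{(k)}}\le-\frac1\alpha\|V_b\|_*^2+\frac{3\kappa}\alpha\sum_{k\in\text{block }b}\|v_k\|_*^2 .
\]
Adding these inequalities to \eqref{eq:outer} proves the lemma.\qed

\subsection{Proof of Proposition~\ref{prop:corr}}\label{app:corr}

Let $2\le q<\infty$ and $1/p+1/q=1$. The inequality of \citet{Cla36} states that
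\[
\|V+v\|_p^q+\|V-v\|_p^q\le2\big(\|V\|_p^p+\|v\|_p^p\big)^{q/p}.
\]
By the power mean inequality, the dual norm of $\ell_q$ therefore satisfies
\begin{equation}\label{eq:clarkson}
\|V+v\|_*^2+\|V-v\|_*^2\le2\big(\|V\|_*^p+\|v\|_*^p\big)^{2/p}.
\end{equation}
With $p=1$, \eqref{eq:clarkson} holds in every norm by the triangle inequality. This also covers $q=\infty$.

Put $\nu=2/p-1=1-2/q\in[0,1]$ and $\theta=1/(2m+1)$. Convexity of $t\mapsto t^{2/p}$ gives
\[
\big(\|V\|_*^p+\|v\|_*^p\big)^{2/p}\le(1-\theta)^{-\nu}\|V\|_*^2+\theta^{-\nu}\|v\|_*^2\le\Big(1+\frac1{2m}\Big)\|V\|_*^2+(2m+1)^\nu\|v\|_*^2 .
\]
Insert this and $\|V-v\|_*^2\ge\|V\|_*^2-2\ip v{J(V)}$ into \eqref{eq:clarkson}. The result is the corrector inequality with $\kappa=2(2m+1)^\nu$.

For the second part, we use that for $2\le p<\infty$ the function $h=\|\cdot\|_p^2$ satisfies $h(V+v)\le h(V)+\ip v{\nabla h(V)}+(p-1)\|v\|_p^2$ \citep{JN08}. Take $W=\nabla h/2$. For $\ell_q$ with $1<q\le2$, choose $p=q/(q-1)$. For $\ell_1$, choose $p=2+2\log n$, so that $\|v\|_\infty^2\le\|v\|_p^2\le e\|v\|_\infty^2$. For a general norm, John's theorem gives a Euclidean norm with $\|v\|_*^2\le|v|^2\le n\|v\|_*^2$, and we take $h=|\cdot|^2$.\qed

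\section{Proof of Theorem~\ref{thm:stoch}}\label{app:stoch}

Since $\eta\le1/L$, smoothness and Young's inequality give
\[
f(\tilde x^{(k)})-f(x^{(k)})\le-\eta\ip{g_k-\Delta_k}{J(g_k)}+\frac\eta2\|g_k\|_*^2\le-\frac\eta4\|g_k\|_*^2+\eta\|\Delta_k\|_*^2 .
\]
The right side of \eqref{eq:coupling} now equals $\ip{v_k}{x^*-u^{(k)}}+t_k\ip{\Delta_k}{x^*-u^{(k)}}$. Sum up to any $k\le N$ and apply Lemma~\ref{lem:regret}. The terms in $\|g_j\|_*^2$ cancel because $6\kappa\tau/\alpha=\eta/4$, leaving
\[
0\le A_k\big(f(\tilde x^{(k)})-f^*\big)\le D_m+\eta\sum_{j=1}^NA_j\|\Delta_j\|_*^2+Y_k,\qquad Y_k=\sum_{j=1}^kt_j\ip{\Delta_j}{x^*-u^{(j)}} .
\]
Thus $Y_0=0,Y_1,\dots,Y_N$ have a common integrable lower bound. The point $u^{(j)}$ is determined by $\Delta_1,\dots,\Delta_{j-1}$. Hence $Y$, stopped just before the first $j$ with $\|u^{(j)}\|>R$, is a martingale with mean zero. Letting $R\to\infty$, Fatou's lemma gives $\E Y_N\le0$. Since $\sum_{j\le N}A_j/A_N=(N+2)/3\le N$,
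\[
\E f(\tilde x^{(N)})-f^*\le\frac{48\kappa D_m}{\alpha\eta N^2}+\eta\sigma^2N .
\]
Substituting $\eta$ and using $2\sqrt{48}<14$ finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first construct an objective and a potential on $\R^T$, and then embed them in $\ell_q^n$. For $0\le j\le T$, we identify $\R^j$ with the vectors supported on the first $j$ coordinates and write $\Pi_j$ for the coordinate projection onto it. The standard basis is $(e_j)$, and $\mathbf 1=(1,\dots,1)$.

\subsection{The Objective}

\begin{lemma}\label{lem:obj}
There is a convex $f_0:\R^T\to[0,\infty)$, with gradient $17T$-Lipschitz from $\ell_\infty$ to $\ell_1$, such that $f_0(\mathbf 1)=0$, $f_0(a)\ge1/8$ whenever $a_T=0$, and $\nabla f_0(a)\in\R^{j+1}$ whenever $a\in\R^j$, $j<T$.
\end{lemma}

\begin{proof}
Let $\mu=1/(2T)$. Define $\chi(t)=\mu+t$ for $t\ge0$ and $\chi(t)=\mu(1+\tanh(t/\mu))$ for $t\le0$. This function is positive and $\mathcal C^2$, with $0<\chi'\le1$ and $0\le\chi''\le2\chi'/\mu$. Put
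\[
l_j(a)=\mu(T-j)-a_j,\qquad S_T=l_T+\mu,\qquad S_j=S_{j+1}+\chi(l_j-S_{j+1})\quad(j<T).
\]
With the derivatives of $\chi$ evaluated at $l_j-S_{j+1}$,
\[
\nabla S_j=(1-\chi')\nabla S_{j+1}-\chi'e_j,\qquad
\nabla^2S_j[d,d]=(1-\chi')\nabla^2S_{j+1}[d,d]+\chi''\,\big(d_j+\ip{\nabla S_{j+1}}d\big)^2 .
\]
Downward induction gives $\|\nabla S_j\|_1\le1$ and $0\le\nabla^2S_j[d,d]\le(8/\mu)\|d\|_\infty^2=16T\|d\|_\infty^2$.

If $a_j=\dots=a_T$, then $S_j(a)=l_j(a)+\mu$ and $\nabla S_j(a)=-e_j$. This also follows by downward induction, since $S_{j+1}(a)=l_j(a)$, $\chi(0)=\mu$ and $\chi'(0)=1$. In particular $S_1(\mathbf 1)=-1/2$. For $a\in\R^j$ we get $\nabla S_{j+1}(a)=-e_{j+1}$, and hence $\nabla S_1(a)\in\R^{j+1}$. If $a_T=0$, then $S_1(a)\ge S_T(a)>0$.

Let $\vartheta$ vanish on $(-\infty,0]$ and have derivative $\min\{1,t\}$ for $t\ge0$. It is convex and nondecreasing, $\vartheta'$ is $1$-Lipschitz and bounded by $1$, and $\vartheta(1/2)=1/8$. So $f_0=\vartheta(S_1+1/2)$ has all the stated properties.
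\end{proof}

\subsection{The Potential}

Let $m=2^s$ divide $T$, where $s\ge0$ is an integer. Define
\[
\theta_\ell=2^{(\ell-s)/q}\quad(0\le\ell<s),\qquad\Lambda=\sum_{\ell<s}\theta_\ell\le\frac{\min\{q,\log m\}}{\log2},\qquad\Gamma=2(1+\Lambda^2).
\]
Let $Z:\R^T\to\R^T$ take differences within consecutive blocks of length $m$. That is, $(Za)_j=a_j-a_{j+1}$ if $m\nmid j$, and $(Za)_j=0$ if $m\mid j$.

\begin{lemma}\label{lem:pot}
There is a $\mathcal C^1$ function $\Psi:\R^T\to\R$ such that:
\begin{enumerate}
\item[(i)] $\Psi(0)=0$, $\nabla\Psi(0)=0$ and $\Psi(\mathbf 1)=T/(2m)$;
\item[(ii)] $16\,B_\Psi(a+d,a)\ge m^{-2/q}\|d\|_q^2+2\|Zd\|_2^2$ for all $a,d$;
\item[(iii)] if $a\in\R^j$, $j<T$, then $\nabla\Psi(a)\in\R^{j+1}$ and $|\partial_{j+1}\Psi(a)|\le2\Gamma$, with $\partial_{j+1}\Psi(a)=0$ if $m\mid j$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat $T=m$. The general case follows by summing one copy per block, because for $q\ge2$ the number $\|d\|_q^2$ is at most the sum of the squared $\ell_q$ norms of the blocks.

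\emph{Step 1: a quadratic form with small cuts.} For $0\le\ell<s$, the edges of scale $\ell$ are the pairs $(i,i+2^\ell)$ in $\{1,\dots,m\}$ with $i\equiv1\pmod{2^{\ell+1}}$. Let $E_\ell(d)$ be the sum of $(d_i-d_{i'})^2$ over these edges $(i,i')$, and set
\[
E(d)=d_1^2+\|Zd\|_2^2+\Lambda\sum_{\ell<s}\theta_\ell E_\ell(d).
\]
Write $E(d)=\ip{Hd}d=d_1^2+\sum_{k<l}w_{kl}(d_k-d_l)^2$, with $H$ symmetric and $w_{kl}\ge0$. Edges of the same scale span disjoint intervals. Therefore
\begin{equation}\label{eq:cut}
\sum_{k\le i<l}w_{kl}\le1+\Lambda^2=\Gamma/2\qquad(1\le i<m).
\end{equation}
Put $\pi_\ell(i)=1+2^\ell\lfloor(i-1)/2^\ell\rfloor$, so that $d_i=d_1+\sum_{\ell<s}(d_{\pi_\ell(i)}-d_{\pi_{\ell+1}(i)})$. The $\ell$-th summand is zero or the difference along an edge of scale $\ell$, and each such edge occurs for $2^\ell$ indices $i$. By the triangle and Cauchy--Schwarz inequalities,
\[
m^{-1/q}\|d\|_q\le|d_1|+\sum_\ell\theta_\ell E_\ell(d)^{1/2}\le|d_1|+\Big(\Lambda\sum_\ell\theta_\ell E_\ell(d)\Big)^{1/2}.
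\]
Consequently
\begin{equation}\label{eq:embed}
m^{-2/q}\|d\|_q^2+2\|Zd\|_2^2\le2E(d).
\end{equation}

\emph{Step 2: bounding the interactions.} Fix a smooth $\zeta:\R\to[-2,2]$ with bounded first and second derivatives and $\zeta(t)=t$ on $[-1,1]$. Apply it coordinatewise and define
\[
P(a)=\tfrac12E(\zeta(a))+C\sum_i(|a_i|-1)_+^2 .
\]
On any line with direction $d$, this function is $\mathcal C^1$ and piecewise $\mathcal C^2$. With $d'_i=\zeta'(a_i)d_i$, its second derivative is
\[
E(d')+\sum_i(H\zeta(a))_i\,\zeta''(a_i)\,d_i^2+2C\sum_{|a_i|>1}d_i^2 .
\]
We have $E(d')\ge\frac12E(d)-E(d-d')$. The vector $H\zeta(a)$ is bounded, and $\zeta''$ and $1-\zeta'$ are bounded and vanish on $[-1,1]$. Hence $E(d-d')$ and the absolute value of the middle sum are at most a constant times $\sum_{|a_i|>1}d_i^2$, uniformly in $a$. For $C$ large enough the second derivative is at least $E(d)/2$, so $P-E/4$ is convex.

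\emph{Step 3: making the gradient local.} For $1\le i<m$ put
\[
F_i(a)=\sum_{k\le i<l}w_{kl}\,\zeta(a_k).
\]
This function depends only on $a_1,\dots,a_i$, and $|F_i|\le\Gamma$ by \eqref{eq:cut}. For $\varepsilon>0$ define
\[
\Theta(a)=\sum_{i=1}^{m-1}\ \max_{|t|\le\Gamma}\Big\{t(a_i-a_{i+1})-\frac\varepsilon2\big(t+F_i(a)\big)^2\Big\},\qquad\Psi=P+\Theta .
\]
Each $F_i$ is bounded, with bounded first and second derivatives. So the Hessian in $a$ of each expression in braces is $\mathcal O(\varepsilon)$, uniformly in $a$ and $|t|\le\Gamma$. As $E$ is positive definite, we can fix $\varepsilon$ so that each expression becomes convex after adding $E(a)/(8m)$. Maxima and sums preserve convexity, so $\Theta+E/8$ is convex. Thus $\Psi-E/8$ is convex.

The $i$-th maximum has a unique maximizer $t_i=t_i(a)$, which is continuous in $a$. By Danskin's theorem, $\Theta$ is $\mathcal C^1$ and
\begin{equation}\label{eq:danskin}
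\nabla\Theta=\sum_{i=1}^{m-1}\big[t_i(e_i-e_{i+1})-\varepsilon(t_i+F_i)\nabla F_i\big].
\end{equation}
Therefore $B_\Psi(a+d,a)\ge E(d)/8$, and \eqref{eq:embed} gives (ii). If $a_i=a_{i+1}$, then $t_i=-F_i(a)$ and the $i$-th maximum is zero. This gives $\Theta(0)=\Theta(\mathbf 1)=0$ and $\nabla\Theta(0)=0$. Together with $P(\mathbf 1)=1/2$, it proves (i), and (iii) for $j=0$.

Now let $a\in\R^j$ with $1\le j<m$, and let $j\le i<m$. For $l>i$ we have $a_l=0$, so $\partial_lP(a)=(H\zeta(a))_l$. Summing gives $\sum_{l>i}\partial_lP(a)=-F_i(a)$. In \eqref{eq:danskin}, the term $(t_k+F_k)\nabla F_k$ lies in $\R^j$ if $k\le j$, and it vanishes if $k>j$ because then $a_k=a_{k+1}$. Hence
\[
\sum_{l>i}\partial_l\Psi(a)=-\big(F_i(a)+t_i(a)\big).
\]
The right side is zero for $i>j$, and has absolute value at most $2\Gamma$ for $i=j$. This proves (iii).
\end{proof}

The next lemma supplies the convex backward potential for requirement (C).

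\begin{lemma}\label{lem:convex}
There is a convex $\mathcal C^1$ function $\Phi:\R^T\to\R$ with $|\Phi-\Psi^*|\le9\Gamma^2$ such that $\nabla\Phi(y)\in\R^j$ whenever $y\in\R^j$, $j\ge1$.
\end{lemma}

\begin{proof}
For $i<T$, Lemma~\ref{lem:pot}(iii) gives
\[
\Psi(a)-\Psi(\Pi_ia)=\partial_{i+1}\Psi(\Pi_ia)\,a_{i+1}+B_\Psi(a,\Pi_ia).
\]
This is nonnegative if $m\mid i$. Otherwise, by (ii) and (iii), it is at least $-2\Gamma|a_{i+1}|+a_{i+1}^2/8\ge-8\Gamma^2$. It follows that, for all $i\le T$,
\[
\Psi^*(\Pi_iy)=\sup_a\{\ip y{\Pi_ia}-\Psi(a)\}\le\Psi^*(y)+8\Gamma^2 .
\]
With the maximum taken over probability vectors $\pi\in\R^T$, define
\[
\Phi(y)=\max_\pi\Big\{\sum_{i=1}^T\pi_i\Big[\Psi^*(\Pi_iy)+\frac{2(T-i)}T\Big]-\frac{\|\pi\|_2^2}{2T}\Big\}.
\]
Then $\Phi$ is convex and $\Psi^*-1/(2T)\le\Phi\le\Psi^*+8\Gamma^2+2$. Since $\Gamma\ge2$, this gives the stated bound. The maximizer $\pi$ is unique, so $\Phi$ is $\mathcal C^1$ with $\nabla\Phi(y)=\sum_i\pi_i\Pi_i\nabla\Psi^*(\Pi_iy)$.

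If $y\in\R^j$ and $i>j$, the derivative of the maximized expression in the direction $e_j-e_i$ is $[2(i-j)-\pi_j+\pi_i]/T>0$. So $\pi_i=0$, and $\nabla\Phi(y)\in\R^j$.
\end{proof}

\subsection{The Instance in $\ell_q^n$}

We may assume $\alpha=1$. Indeed, if $(\psi,Q)$ is an instance for the parameters $(1,D/\alpha,M/\alpha)$, then $(\alpha\psi,Q(\cdot/\alpha))$ is one for $(\alpha,D,M)$, under each of (A)--(C).

\emph{Parameters.} Let $m$ be the largest power of two not exceeding $\max\{1,m_*/(20000\lambda^4)\}$. Then $m_*/(40000\lambda^4)\le m\le m_*\le N$. Since $\lambda\ge1$ and $\Lambda\le\lambda/\log2$, we have $\Gamma\le7\lambda^2$. Let $T$ be a multiple of $m$ with $3N<T\le4N$, and put
\[
\rho^2=\frac{Dm}{12T},\qquad\beta=\rho\,m^{-1/q}.
\]
If $m>N/K$, then $m\ge2$ and $m_*>N/K$, so $20000\lambda^4m\le m_*\le NM/D$. As $384\cdot49<20000$, we conclude that
\begin{equation}\label{eq:cases}
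Km\le N\qquad\text{or}\qquad4608\,\Gamma^2\rho^2\le M .
\end{equation}

\emph{Directions.} Reserve $2T$ disjoint groups of $n_0=6N+2$ coordinates, which is possible since $2Tn_0\le64N^2$. \emph{Level} $j\in\{1,\dots,T\}$ consists of two vectors $b_j,b_j'$, each supported on its own group. They will be chosen during the run of the method, orthogonal to at most $3N+1$ given vectors. Orthogonality always refers to the standard inner product.

To choose one such vector, intersect $[-1,1]^{n_0}$ with the subspace defined by the orthogonality conditions. The subspace has dimension at least $n_0/2$, so a vertex $b$ of the intersection has at least $n_0/2$ entries equal to $\pm1$. With $1/p+1/q=1$, this gives $\|b\|_p\|b\|_q\le n_0\le2\|b\|_2^2$. Rescale so that $\|b\|_q=1$. The vectors $\xi_j=b_j/\|b_j\|_2^2$ and $\xi_j'=b_j'/\|b_j'\|_2^2$ then satisfy
\[
\ip{\xi_j}{b_j}=\ip{\xi'_j}{b'_j}=1,\qquad\|\xi_j\|_p\le2,\qquad\|\xi_j'\|_p\le2 .
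\]

\emph{The functions.} For any choice of the levels, each $x\in\R^n$ has unique coordinates $(a,r,x^\perp)$ with
\begin{equation}\label{eq:coords}
x=\beta\sum_ja_jb_j+\rho\sum_j(r+Za)_j\,b_j'+x^\perp,
\end{equation}
where $a,r\in\R^T$ and $x^\perp$ is orthogonal to all levels. Define
\[
f(x)=\frac{L\beta^2}{68T}f_0(a),\qquad\psi(x)=24\rho^2\Psi(a)+12\rho^2\|r\|_2^2+12\|x^\perp\|_2^2 .
\]
Since $\|a\|_\infty\le2\|x\|_q/\beta$, Lemma~\ref{lem:obj} shows that $f$ is convex and $L$-smooth. It attains its minimum $0$ at the point $x^*$ with coordinates $(\mathbf 1,0,0)$. By Lemma~\ref{lem:pot}(i), $B_\psi(x^*,0)=12\rho^2T/m=D$.

For an increment $x$ with coordinates $(a,r,x^\perp)$ and any $z$, \eqref{eq:coords} and Lemma~\ref{lem:pot}(ii) give
\[
\|x\|_q^2\le3\Big[\rho^2\big(m^{-2/q}\|a\|_q^2+2\|Za\|_2^2\big)+2\rho^2\|r\|_2^2+\|x^\perp\|_2^2\Big]\le2B_\psi(z+x,z).
\]
Thus $\psi$ is $1$-strongly convex in $\ell_q$.

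\emph{Dual coordinates.} For a dual vector $y$, let $y^\perp$ be its component orthogonal to all levels, and put
\[
\omega_j=\frac{\ip y{b_j'}}{24\rho},\qquad\hat y=\Big(\frac{\beta\ip y{b_j}}{24\rho^2}\Big)_{j\le T}+Z^\top\omega .
\]
Then $\ip yx=24\rho^2(\ip{\hat y}a+\ip\omega r)+\ip{y^\perp}{x^\perp}$. We call $(\hat y,\omega,y^\perp)$ the dual coordinates of $y$. The gradient $\nabla\psi(x)$ has dual coordinates $(\nabla\Psi(a),r,24x^\perp)$, and
\begin{equation}\label{eq:conj}
\psi^*(y)=24\rho^2\Psi^*(\hat y)+12\rho^2\|\omega\|_2^2+\|y^\perp\|_2^2/48 .
\end{equation}

\subsection{The Resisting Oracle}

Levels are fixed in increasing order. Each is chosen orthogonal to all queries made so far, including the current one. Every query causes one new level to be fixed, with one exception: if $Km\le N$, a query to $Q$ causes all levels up to the next multiple of $m$ to be fixed. In either case at most $3N<T$ levels are fixed during the run.

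Consider a query, and let $j<T$ be the last level fixed in response to it. The query is orthogonal to level $j$ and to all later levels, however they are eventually chosen. We show that it can be answered using levels $1,\dots,j$ only.

\emph{Queries to $f$ or $\psi$.} The query $x$ has $a,r\in\R^{j-1}$. Its coordinates, and so $f(x)$ and $\psi(x)$, are determined by the fixed levels. The gradients are
\[
\nabla f(x)=\frac{L\beta}{68T}\sum_i\partial_if_0(a)\,\xi_i,\qquad
\nabla\psi(x)=24\Big[\frac{\rho^2}\beta\sum_i\big(\nabla\Psi(a)-Z^\top r\big)_i\,\xi_i+\rho\sum_ir_i\xi_i'+x^\perp\Big].
\]
By Lemmas~\ref{lem:obj} and~\ref{lem:pot}(iii), only indices $i\le j$ contribute.

\emph{Queries to $Q$.} The query $y$ has $\omega\in\R^{j-1}$ and $\hat y\in\R^j$. We answer with a point $z$ with coordinates $(a,r,y^\perp/24)$, where $a,r\in\R^j$ are specified below. By \eqref{eq:coords}, $z$ depends only on the fixed levels.

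For $v\in\R^j$, let $a(v)$ minimize $\Psi-\ip v\cdot$ over $\R^j$. It is continuous in $v$ by strong convexity. By Lemma~\ref{lem:pot}(iii),
\begin{equation}\label{eq:restricted}
\nabla\Psi(a(v))=v+\gamma(v)\,e_{j+1},
\end{equation}
where $\gamma$ is continuous, $|\gamma|\le2\Gamma$, and $\gamma\equiv0$ if $m\mid j$.

If $Km\le N$, then $m\mid j$ by construction. We take $a=a(\hat y)$ and $r=\omega$, which gives $z=\nabla\psi^*(y)$. The exact map $Q=\nabla\psi^*$ meets all three requirements.

Otherwise $4608\,\Gamma^2\rho^2\le M$ by \eqref{eq:cases}, and the answer depends on the requirement.

\begin{enumerate}
\item[(A)] Take $a=a(\hat y)$ and $r=\omega$. By \eqref{eq:restricted}, $U(y)$ has dual coordinates $(\gamma(\hat y)e_{j+1},0,0)$. The $(j+1)$-th $a$-coordinate of $z-x^*$ is $-1$. Hence $|\ip{U(y)}{z-x^*}|\le48\,\Gamma\rho^2\le M$.

\item[(B)] By the intermediate value theorem there is $t\in[-2\Gamma,2\Gamma]$ with $t+\gamma(\hat y+te_j)=0$. Take $a=a(\hat y+te_j)$ and $r=\omega+te_j$. Then $\nabla\Psi(a)-\hat y=t(e_j-e_{j+1})=tZ^\top e_j$, where $t=0$ if $m\mid j$. So $U(y)$ has dual coordinates $(tZ^\top e_j,te_j,0)$, which means that $U(y)=24\rho t\,\xi_j'$. Hence $\|U(y)\|_p^2\le(96\,\Gamma\rho)^2\le2M$.

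\item[(C)] Define $\varphi$ by replacing $\Psi^*$ with $\Phi$ in \eqref{eq:conj}. It is convex and $\mathcal C^1$, and $|\varphi-\psi^*|\le216\,\Gamma^2\rho^2\le M/2$. The point $\nabla\varphi(y)$ has coordinates $(\nabla\Phi(\hat y),\omega,y^\perp/24)$, and $\nabla\Phi(\hat y)\in\R^j$ by Lemma~\ref{lem:convex}. We answer with this point, so that $Q=\nabla\varphi$.
\end{enumerate}

In cases (A) and (B), a repeated query receives its earlier answer, and after the run we set $Q=\nabla\psi^*$ at all points that were not queried. Thus $Q$ is a single map that meets the requirement everywhere.

\emph{The output.} When the method outputs $\hat x$, fix the remaining levels orthogonal to all queries and to $\hat x$. All answers agree with the resulting instance $(f,\psi,Q)$. The method is deterministic, so it outputs $\hat x$ on this instance. Level $T$ is among the remaining levels, so $\hat x$ has $a_T=0$. By Lemma~\ref{lem:obj},
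\[
f(\hat x)-f^*\ge\frac{L\beta^2}{544\,T}=\frac{LD\,m^{1-2/q}}{6528\,T^2}.
\]
Since $T\le4N$ and $m^{1-2/q}\ge m_*^{1-2/q}/(40000\lambda^4)$, the theorem follows.\qed

\end{document}
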